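# All-Purpose Estimation Beyond the Mean: The Sharp Worst-Case Price of Outlier Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, McKelvie, Song and Valiant (2025) asked whether a mean estimator can withstand adversarial corruption and remain optimal on clean data. They answered by analyzing one estimator. We study the question for arbitrary statistical problems with i.i.d. data.

Suppose we know only that some estimator, given $n$ clean samples, returns an acceptable answer with probability $1-\delta$. Put $p=1-\delta^{1/n}$, and let $h$ be the Helly number of the compact sets of acceptable answers. Thus $h=2$ for tests and real parameters, and $h=d+1$ for convex sets in $\mathbb R^d$. We prove:

(A) Guarding against $b$ corruptions when $k\le b$ occur, with no loss of accuracy or confidence, takes as many samples as seeing more than $k+(h-1)b$ heads from a coin of bias $p$ at that confidence. This is sufficient for every problem and necessary for some, up to a factor $1+o(1)$, as $n\to\infty$ and $\delta\to0$ with $h$ fixed.

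(B) For every $n$ and every $\delta<1/h$, the worst-case breakdown point with unlimited data is exactly $\frac1h\bigl(1-(h\delta)^{1/n}\bigr)$.

We further show (C) that, for $1\ll\log\frac1\delta\le n$, tolerating $o(\log\frac1\delta)$ corruptions always costs only a factor $1+o(1)$ in samples if and only if the Helly number is finite. Finally, (D) this holds uniformly in the dimension for each $\ell_q$ loss if the error may grow by any fixed factor above 1. For the spectral norm, the necessary factor is exactly 2. Our transformations are black-box but not computationally efficient.

## 1. Introduction

Sharp finite-sample guarantees are usually proved for clean i.i.d. data, and each new estimator then needs a second analysis for data with outliers. The mean of a real distribution is the best understood case. Following Catoni (2012), Lee & Valiant (2022) constructed a mean estimator with the optimal sub-Gaussian constant. Lee et al. (2025) showed that the same estimator is "all-purpose". Their central result is the following.

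**Fact 1.1** (Lee et al. 2025, Theorem 2.2). *Let $\delta$ and $\log\frac1\delta/n$ be below a small universal constant. Let an adversary replace a fraction $\eta\le\log\frac1\delta/(24n)$ of $n$ samples from a distribution with variance $\sigma^2$. With probability at least $1-\delta$, the error of the Lee–Valiant estimator is at most*
$$\sigma\Bigl((\sqrt2+o(1))\sqrt{\log\tfrac1\delta\,/\,n}+222\sqrt\eta\Bigr).$$

As those authors note, $\delta$ plays two roles here. It sets the failure probability, and it sets the number of outliers tolerated. Their proof tracks an internal parameter of one estimator, so it does not say whether this double role is a coincidence. We ask:

*Does high confidence on clean data buy robustness for every statistical problem, and at exactly what exchange rate?*

The standard general tool is the median trick. To survive $k$ corruptions it runs the estimator on at least $2k+1$ disjoint blocks, and so multiplies the sample size by $2k+1$. We replace it with Estimator 1, which assumes nothing about the sample space, the model, or how the given estimator works.

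---

**Estimator 1** Robust wrapper

Inputs: an estimator $A$ for $n$ samples and its failure probability $\delta$; a collection $\mathcal C$ of possible acceptable sets, with Helly number $h$; a corruption budget $b$; and $N$ data points.

1. Run $A$ on every subsample of size $n$. For each $S\in\mathcal C$, let $\mathcal F_S$ be the family of subsamples whose answer lies outside $S$.
2. *Endorse* $S$ if one can discard at most $b$ points so that $\mathcal F_S$ has margin greater than $(h-1)b$ in the remaining points (Definition 4.4).
3. Output a point common to all endorsed sets, or to their enlargements if these are allowed (Definition 2.1).

---

We prove four results.

**(A)** At high confidence, Estimator 1 has the optimal worst-case sample cost, including the leading constant, simultaneously for every actual number of corruptions $k\le b$. For tests and real parameters, a hardest problem is to decide whether a coin has bias $0$ or $p$.

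**(B)** A simpler wrapper attains the optimal worst-case breakdown point, for every $n$ and every $\delta<1/h$.

**(C)** When $\log\frac1\delta$ is large compared with $h$ and at most $n$, a small constant fraction of extra samples pays for $\Theta(\log\frac1\delta/h)$ corruptions. It also pays for slight misspecification of the model. When the Helly number is infinite, no such statement holds.

**(D)** If the error may grow slightly, $h$ does not depend on the dimension for any $\ell_q$ loss. For the spectral norm, it does unless the error may double.

The acceptable set may depend on the unknown distribution in any way, and the wrapper does not need to know how. Instance-dependent guarantees therefore become robust as they stand. Examples are the location estimation bounds of Gupta et al. (2023) and Compton & Valiant (2025).

Optimality here is in the worst case over problems, and a particular problem may be cheaper to make robust. Estimator 1 calls $A$ exponentially many times. We prove no analogue of the asymptotic normality result of Lee et al. (2025).

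## 2. Results at a Glance

**Definition 2.1** (Geometry). A *geometry* is a collection $\mathcal C$ of nonempty subsets $S$ of a Hausdorff space of answers, each with a compact *enlargement* $S^+\supseteq S$. We exclude the trivial case in which all enlargements share a point. The geometry is *exact* if $S^+=S$ for all $S$.

Its *Helly number* is the least $h\ge2$ with the following property: if every $h$ or fewer members of a finite subcollection share a point, then all the enlargements of that subcollection share a point. If there is no such $h$, the Helly number is infinite.

By compactness, the property extends to infinite subcollections. Compact intervals, axis-parallel boxes and singletons (that is, tests) form exact geometries with $h=2$. Compact convex sets in $\mathbb R^d$ have $h=d+1$ by Helly's theorem.

**Definition 2.2** (Tasks and corruption). A *task* is a set of pairs $(D,S)$, where $D$ is a distribution on a fixed measurable space and $S\in\mathcal C$. A possibly randomized estimator is *$(n,\delta)$-accurate* if, for every pair, its output on $n$ i.i.d. samples from $D$ lies in $S$ with probability at least $1-\delta$.

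Under *$k$ corruptions*, an adversary inspects the samples and replaces at most $k$ of them. The *failure probability* is then the supremum, over pairs and adversaries, of the probability that the output lies outside $S^+$.

Logarithms are natural. Throughout, we write
$$L=\log\tfrac1\delta,\qquad r=L/n,\qquad p=1-e^{-r}.$$

### 2.1. The sample cost of robustness

Let $\mathrm{kl}$ be the binary relative entropy. For $K\ge0$, define
$$\Lambda_K(x)=x\cdot\mathrm{kl}(K/x\,\|\,p).$$
Let $N^*(K,\delta')$ be the solution $x>K/p$ of $\Lambda_K(x)=\log\frac1{\delta'}$. This is the number of tosses of a $p$-coin at which the Chernoff bound on seeing at most $K$ heads equals $\delta'$. In particular, $N^*(0,\delta)=n$.

**Theorem 2.3.** *There is a universal $\gamma_0>0$ with the following property. Let the geometry have Helly number $h$, suppose $\gamma:=h/\min(n,L)\le\gamma_0$, and put $\epsilon=\sqrt{12\gamma\log(1/\gamma)}$. Let $A$ be $(n,\delta)$-accurate for some task. Then, for all integers $0\le k\le b$ and all $0<\delta'\le\delta$, Estimator 1 with budget $b$ has failure probability at most $\delta'$ under $k$ corruptions, provided*
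$$N\ \ge\ (1+6\epsilon)\,N^*\bigl(k+(h-1)b,\ \delta'\bigr).$$

The wrapper is told neither $k$ nor $\delta'$. A single task shows that the whole range of guarantees is optimal.

**Theorem 2.4.** *For every $\zeta\in(0,1)$ there is $C_\zeta$ with the following property. Let the geometry be exact with finite Helly number $h$, and suppose $\min(n,L)\ge C_\zeta h^2$. Then some task has an $(n,\delta)$-accurate estimator and satisfies the following for all $0\le k\le b$ and $0<\delta'\le\delta$. If an estimator on $N$ samples has failure probability at most $\frac1{4h}$ under $b$ corruptions, and at most $\delta'$ under $k$ corruptions, then*
$$N\ \ge\ (1-\zeta)\,N^*\bigl(k+(h-1)b,\ \delta'\bigr).$$

Each unit of budget thus costs $h-1$ heads even when the data are clean. Each corruption that occurs costs one more.

For a numerical example, let $L/n\to0$ and $K=aL$. Then $N^*(K,\delta)/n$ tends to the root $t>a$ of
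$$t-a-a\log(t/a)=1 .$$
The corruption level of Fact 1.1 corresponds to $h=2$ and $k=b=L/24$, which gives $t\approx1.313$. So in this regime, for small $\delta$, 32% more samples make *any* estimator of a real parameter that robust, with no increase in error.

For the Lee–Valiant estimator, this yields error $1.63\,\sigma\sqrt{L/N}$. The better of the two bounds in Lee et al. (2025) has a constant of about 29 at this corruption level. Their estimator does keep the constant $\sqrt2$ on clean data. Theorem 2.4 with $k=0$ shows that this feature does not extend to all problems.

### 2.2. The breakdown point

The next result needs neither large $n$ nor small $\delta$.

**Theorem 2.5.** *Let the geometry have finite Helly number $h$. Let $n\ge1$ and $0\le\delta<1/h$, and put*
$$\eta^*=\frac{1-(h\delta)^{1/n}}{h}.$$

1. *Let $0\le\eta<\eta^*$. Every $(n,\delta)$-accurate estimator can be transformed into estimators on $N$ samples whose failure probability under $\eta N$ corruptions is at most $e^{-cN}$ for $N\ge N_0$. The constants $c>0$ and $N_0$ depend only on $n,\delta,h,\eta$.*
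2. *Let the geometry be exact. Some task has an $(n,\delta)$-accurate estimator and, for each $\eta>\eta^*$, forces failure probability at least $1/h-o(1)$ under $\eta N$ corruptions as $N\to\infty$.*

For $h=2$, the median trick guarantees only the fraction $(\frac12-\delta)/n$. The optimum is about $\log\frac1{2\delta}/(2n)$ when this quantity is small.

### 2.3. When robustness is free

**Theorem 2.6.** *Let the geometry have Helly number $h\le\infty$.*

1. *For every $\zeta\in(0,1)$ there is $c=c(\zeta)>0$ such that the following holds whenever $h/c\le L\le n$. Let $A$ be $(n,\delta)$-accurate, and run Estimator 1 with $N=\lfloor(1+\zeta)n\rfloor$ and $b=\lfloor2cL/h\rfloor$. Its failure probability under $cL/h$ corruptions is at most $\delta$. For some $c'=c'(\zeta,h)>0$, this remains true if the clean samples for the pair $(D,S)$ come from any $D'$ with $\int(\sqrt{dD}-\sqrt{dD'})^2\le c'L/n$.*
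2. *Fix an integer $1\le m<h$. For all large $n$, some task has an $(n,\delta)$-accurate estimator with $L=\Theta(n)$ and $L\le n$, while every estimator on at most $2n$ samples has failure probability $\Omega(1)$ under $5L/m$ corruptions. The implied constants depend on $m$ and the geometry.*

For finite $h$ and $1\ll L\le n$, therefore, $o(L)$ corruptions cost a factor $1+o(1)$ in samples. For infinite $h$, letting $m$ grow slowly shows that even doubling the sample can fail.

### 2.4. High-dimensional losses

For a finite-dimensional normed space $E$ and $\lambda\ge1$, let $h(E,\lambda)$ be the Helly number of the closed balls of $E$, when enlargement multiplies the radius by $\lambda$.

**Theorem 2.7.**

1. *Every $E$ has $h(E,2)=2$, and $h(\ell_\infty^d,1)=2$.*
2. *For $1\le q<\infty$ and $\lambda>1$, we have $\sup_d h(\ell_q^d,\lambda)<\infty$.*
3. *Let $E$ be the symmetric $d\times d$ matrices with the spectral norm, where $d$ is a power of 2. Then $h(E,\lambda)\ge(2/\lambda-1)\sqrt d$.*

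Combined with Theorem 2.6, this says that robustness is free, uniformly in the dimension, for each $\ell_q$ loss and any fixed error inflation $\lambda>1$. For the spectral norm, it is free uniformly in the dimension exactly when $\lambda\ge2$.

## 3. Related Work

**Mean estimation.** Lee et al. (2025) prove robustness, low-moment bounds, neighborhood optimality in the sense of Dang et al. (2023), and asymptotic efficiency for the Lee–Valiant estimator. Van Parys & Zwart (2026) obtain optimal estimators for moment classes by convex analysis. Lugosi & Mendelson (2021) and Hopkins et al. (2020) treat heavy tails and corruption together in high dimensions. These works use the structure of the mean.

**General routes to robustness.** The median trick (Nemirovsky & Yudin, 1983) and its geometric version (Minsker, 2015) use disjoint blocks. Minsker (2023) uses overlapping blocks to obtain sharp constants for the mean. Huber (1965), Chen et al. (2016) and Baraud et al. (2017) build robust procedures from the model itself. He et al. (1990) relate tail behavior to breakdown points for location and regression estimators. Blanc & Valiant (2025) reduce adaptive adversaries to oblivious ones at polynomial sample cost. Georgiev & Hopkins (2022) derive robustness from high confidence together with differential privacy.

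**Black-box privacy.** The closest technique is that of Steinke & Steinke (2026), who build on Linder et al. (2025). They evaluate a real-valued estimator on overlapping subsamples, chosen so that any small set of points is avoided by one of them. They then take a union bound over the subsamples. Afzali et al. (2026) study private evaluation of high-dimensional functions.

Our use of subsamples that avoid every suspected point comes from this line of work. Although their theorems concern privacy, the argument also gives robustness for real-valued estimators, with $\delta$ multiplied by the number of subsamples. That bound is never better than $\delta$, and it does not determine the sample cost. We know of no earlier sharp form of Theorems 2.3–2.5, and no earlier characterization like Theorem 2.6.

**Tools.** Lemma 4.3 conditions on a rare event and applies the chain rule, as in Marton (1986). It resembles Finner's inequality (1992), except that our weights on subsamples may depend on the data. Part 2 of Theorem 2.7 uses Maurey's sampling argument (Pisier, 1981) and belongs with the dimension-free Helly theorems of Adiprasito et al. (2020). Part 1 is folklore.

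## 4. Outlier Robustness

This section proves Theorem 2.3. We define a *margin*, which counts how many points must be deleted before the wrong answers can carry a vote. We then show that its lower tail on clean data is essentially that of $\mathrm{Bin}(N,p)$.

We may assume that $A$ is deterministic and symmetric. To arrange this, give each received point two independent uniform seeds. Order each subsample by the first seeds, and let $A$ draw its randomness from the second seed of the first point. The seeds are independent of the adversary's choices, so we may regard them as part of the clean points.

Each upper bound below exhibits a measurable event on the clean sample, on which the output is correct for every permitted corruption. The selection in Step 3 can therefore be arbitrary, with probabilities read as outer probabilities if necessary.

Put $s=h\log(8/\epsilon)$. For small $\gamma_0$ we have $8\gamma\le\epsilon\le\frac1{10}$, and hence
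$$s\le h\log\frac1\gamma=\frac{\epsilon^2}{12}\min(n,L).\tag{1}$$

A plain majority of subsamples is too weak a vote for our purpose. When $N<2n$, one unlucky point lies in most subsamples. We therefore discount families that rely too heavily on any point.

**Definition 4.1.** Let $\mathcal F$ be a family of $n$-subsets of $[N]$, and let $W\subseteq[N]$ have size $M\ge n$. We say that $\mathcal F$ is *balanced in $W$* if some probability distribution $Q$ on the members of $\mathcal F$ contained in $W$ satisfies
$$Q(T)\le e^s\Big/\binom Mn\quad\text{for all }T,\qquad Q(i\in T)\le(1+\epsilon)\frac nM\quad\text{for all }i\in W.$$

The next two lemmas are proved in Appendix A.

**Lemma 4.2.** *If none of $\mathcal F_1,\dots,\mathcal F_h$ is balanced in $W$, then some $n$-subset of $W$ belongs to none of them.*

**Lemma 4.3.** *Let $(D,S)$ belong to the task, and let the data be i.i.d. from $D$. For a fixed $W$ of size $M\ge n$, the family $\mathcal F_S$ is balanced in $W$ with probability at most $e^{-(1-2\epsilon)rM}$.*

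For $0\le j\le N-n$ and $n\le M\le N-j$, define
$$\pi_j(M)=h\,\frac{\binom NM}{\binom{N-j}M}\,e^{-(1-2\epsilon)rM},$$
and let $M_j$ minimize $\pi_j$. A larger $M$ makes a wrong vote less likely, but makes $j$ deleted points harder to avoid.

**Definition 4.4.** A family *controls* a set $J$ of size $N-j\ge n$ if it is balanced in at least a $1/h$ fraction of the $M_j$-subsets of $J$. Every family controls the sets of size less than $n$. The *margin* of a family in $V\subseteq[N]$ is the least value of $|V\setminus J|$ over the sets $J\subseteq V$ that it controls.

**Lemma 4.5.** *On every input, the enlargements of the endorsed sets have a common point.*

*Proof.* Let $S_1,\dots,S_h$ be endorsed, with repetitions allowed. Let $V_1,\dots,V_h$ be the corresponding sets of remaining points. The set $J=\bigcap_aV_a$ is obtained from each $V_a$ by deleting at most $(h-1)b$ points, so no $\mathcal F_{S_a}$ controls $J$.

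Hence $|J|\ge n$, and some $M_{N-|J|}$-subset of $J$ has none of these families balanced in it. By Lemma 4.2, the answer on some subsample lies in every $S_a$. The definition of $h$ and compactness finish the proof. ∎

**Proposition 4.6.** *Let $K\ge0$ be an integer, let $0<\delta'\le\delta$, and let $N\ge(1+6\epsilon)N^*(K,\delta')$. For $(D,S)$ in the task and i.i.d. data from $D$, the margin of $\mathcal F_S$ in $[N]$ is at most $K$ with probability at most $\delta'$.*

*Proof.* Write $L'=\log\frac1{\delta'}$, $N^*=N^*(K,\delta')$, $m_0=K/p$ and $\psi(u)=\log\frac u{u-K}$. Differentiating $\Lambda_K$ gives
$$L'=\Lambda_K(N^*)=\int_{m_0}^{N^*}\bigl(r-\psi(u)\bigr)\,du.\tag{2}$$
Put $M_0=N^*-m_0$ and $\Phi=rM_0$. Since $\psi\ge0$, we have $\Phi\ge L'\ge L$, and so $M_0\ge n$.

Choose $M=\lceil(1+5\epsilon)M_0\rceil$ and $t=M/M_0$. Then $1+5\epsilon\le t\le1+6\epsilon$. It follows that $N\ge tN^*$ and $N-M\ge tm_0\ge K$.

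Suppose that $\mathcal F_S$ controls a set of size $N-j$, where $j\le K$. Then it is balanced in at least $\frac1h\binom{N-j}{M_j}$ of the $M_j$-subsets of $[N]$. By Lemma 4.3 and Markov's inequality, this has probability at most $\pi_j(M_j)\le\pi_j(M)\le\pi_K(M)$. It remains to show that $(K+1)\pi_K(M)\le\delta'$.

The function $\psi$ is nonincreasing, and its power series in $K/u$ shows that $t\psi(tu)\le\psi(u)$. Therefore
$$\log\frac{\binom NM}{\binom{N-K}M}=\sum_{u=N-M+1}^N\psi(u)\le\int_{tm_0}^{tN^*}\psi\le\int_{m_0}^{N^*}\psi=\Phi-L'.$$
Also $(1-2\epsilon)rM\ge(1-2\epsilon)(1+5\epsilon)\Phi\ge(1+2\epsilon)\Phi$. Hence
$$(K+1)\pi_K(M)\le h(K+1)\,e^{-2\epsilon\Phi}\,\delta'.$$

We have $\log h\le\gamma L\le\epsilon\Phi$, so it suffices to prove $\log(K+1)\le\epsilon\Phi$ for $K\ge1$. In this case $\psi(m_0)=r$, and for $u\ge m_0$,
$$-\psi'(u)=\frac K{u(u-K)}\le\frac{p^2}{K(1-p)}\le\frac{r^2e^r}K.$$
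By (2), $1\le L'\le e^r\Phi^2/(2K)$, so $K+1\le e^r\Phi^2$. Using $\Phi\ge L\ge1/\gamma$, we get
$$\log(K+1)\le\Phi\Bigl(\frac1n+\frac{2\log\Phi}\Phi\Bigr)\le3\gamma\log\frac1\gamma\cdot\Phi\le\epsilon\Phi.\qquad∎$$

*Proof of Theorem 2.3.* Take $K=k+(h-1)b$. With probability at least $1-\delta'$, the margin of $\mathcal F_S$ in the clean sample exceeds $K$. Let $V$ be the set of uncorrupted indices. Whether $\mathcal F_S$ controls a set $J\subseteq V$ is unaffected by the corruption. Since $|V|\ge N-k$, the margin in $V$ exceeds $(h-1)b$. So $S$ is endorsed, and the output lies in $S^+$. ∎

## 5. The Matching Lower Bound

We first record that a small $K$ barely changes $N^*$.

**Lemma 5.1.** *For every $\xi\in(0,1]$ there is $c>0$ such that $N^*(K,\delta')\le(1+\xi)\log\frac1{\delta'}/r$ whenever $K\le c\min(n,L)$ and $\delta'\le\delta$.*

*Proof.* The case $K=0$ is immediate. Otherwise let $L'=\log\frac1{\delta'}$ and $x=(1+\xi)L'/r\ge n$. For small $c$, we have $xp\ge(1-1/e)\min(n,L)>K$. Use the bounds $(x-K)\log(1-K/x)\ge-K$, $xp\le2L'$ and $Kr\le cL'$. They give
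$$\Lambda_K(x)\ge xr-Kr-K\log\frac{2eL'}K\ge\Bigl(1+\xi-c-c\log\frac{2e}c\Bigr)L'.$$
This is at least $L'$ for small $c$. ∎

An exact geometry with Helly number $h$ contains sets $S_1,\dots,S_h$ with no common point, together with points
$$y_j\in\bigcap_{i\ne j}S_i\qquad(j=1,\dots,h).\tag{3}$$
Indeed, some finite subcollection has empty intersection although every $h-1$ of its members meet. By the definition of $h$, some $h$ of its members do not meet.

*Proof of Theorem 2.4.* Put $\xi=\zeta/2$, $K=k+(h-1)b$ and $L'=\log\frac1{\delta'}$.

**The task.** The sample space is $[h]$. Call $h$ the *blank* and the other symbols *marks*. Let $D_\kappa$ spread probability $\kappa$ evenly over the marks and give the rest to the blank. The task contains $(D_p,S_h)$. For each $i<h$, it also contains every pair $(D,S_i)$ with $D(i)=0$.

Consider the estimator that outputs $y_j$, where $j$ is the smallest symbol observed. It errs only when a sample from $D_p$ is entirely blank, which has probability $(1-p)^n=\delta$. So it is $(n,\delta)$-accurate.

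Now fix an estimator on $N$ samples as in the theorem.

**Case $b<8h/\xi^2$.** The point mass at the blank is paired with every $S_i$, $i<h$. On an entirely blank input, the output therefore lies outside $S_h$ with probability at least $3/4$. Thus $\frac34e^{-rN}\le\delta'$, and $rN\ge(1-\xi)L'$. Since $K\le8h^2/\xi^2$, Lemma 5.1 applies when $C_\zeta$ is large. It gives $N\ge(1-2\xi)N^*(K,\delta')$.

**Case $b\ge8h/\xi^2$.** Put $\kappa=\min\{p,(1-\xi)K/N\}$ and draw $X\sim D_\kappa^N$. Obtain $Y$ by blanking each marked point independently with probability $k/K$. We bound three probabilities.

First, the count of each mark in $Y$ is binomial with mean at most $(1-\xi)b$. By Chebyshev's inequality, it exceeds $b$ with probability at most $1/(\xi^2b)\le\frac1{8h}$. Blanking every copy of $i$ in $Y$ gives an i.i.d. sample from a distribution paired with $S_i$. An adversary with budget $b$ can reverse this coupling, except with probability $\frac1{8h}$. So the output on $Y$ misses $S_i$ with probability at most $\frac3{8h}$. Summing over $i<h$, it lies in $S_h$ with probability at most $\frac{3(h-1)}{8h}$.

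Second, the number of blanked points is binomial with mean at most $k$. A binomial distribution has a median no larger than the ceiling of its mean (Kaas & Buhrman, 1980). So this number is at most $k$ with probability at least $\frac12$.

Third, suppose $\kappa<p$. The number $Z$ of marks in $X$ then has mean $(1-\xi)K$. It falls below $K_1:=(1-2\xi)K$ with probability at most $1/(\xi^2K)\le\frac1{8h}$.

Let $G$ be the event that at most $k$ points are blanked, that the output on $Y$ misses $S_h$, and, if $\kappa<p$, that $Z\ge K_1$. The three bounds give $\mathbb P(G)\ge\frac18$.

Now let the clean data come from $D_p$. Let the adversary perform the same random blanking whenever it changes at most $k$ points. The estimator fails on $G$. If $\kappa=p$, this contradicts $\delta'<\frac18$. So $\kappa<p$, and in particular $N>K_1/p$.

The likelihood ratio of $D_p^N$ to $D_\kappa^N$ is
$$\Bigl(\frac p\kappa\Bigr)^Z\Bigl(\frac{1-p}{1-\kappa}\Bigr)^{N-Z}.$$
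It increases with $Z$, and at $Z=K_1$ it equals $\exp\bigl(N\,\mathrm{kl}(K_1/N\|\kappa)-\Lambda_{K_1}(N)\bigr)$. Hence $\delta'\ge\frac18e^{-\Lambda_{K_1}(N)}$, and $\Lambda_{K_1}(N)\ge(1-2\xi)L'$ for large $C_\zeta$. The scaling identity $\Lambda_{tK}(tx)=t\Lambda_K(x)$ now gives $N\ge(1-2\xi)N^*(K,\delta')$. ∎

## 6. The Breakdown Point

With unlimited data, it is enough to count the dissenting subsamples.

*Proof of Theorem 2.5.* For part 1, the assumption $\eta<\eta^*$ lets us fix $\theta$ with
$$\delta<\theta<(1-h\eta)^n/h.$$
Change Step 2 of Estimator 1 as follows. Endorse $S$ if some $V$ of size at least $(1-\eta)N$ contains at most $\theta\binom Nn$ members of $\mathcal F_S$.

Given $h$ endorsed sets, the intersection of the corresponding sets $V$ has size at least $(1-h\eta)N$. For large $N$ it contains more than $h\theta\binom Nn$ subsamples. The answer on one of them lies in all $h$ endorsed sets, so Step 3 is well defined.

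On clean data, $|\mathcal F_S|/\binom Nn$ is a U-statistic with a $\{0,1\}$-valued kernel and mean at most $\delta$. By Hoeffding's inequality for U-statistics (1963), it exceeds $\theta$ with probability at most $\exp(-2\lfloor N/n\rfloor(\theta-\delta)^2)$. Otherwise the uncorrupted indices show that $S$ is endorsed.

For part 2, use the sets and points of (3), and put $\kappa=h\eta^*$. Let $D^{(i)}$ output $0$ with probability $1-\kappa$, and otherwise a uniform element of $[h]\setminus\{i\}$. Pair it with $S_i$. Let $A$ output $y_j$, where $j$ is the first nonzero symbol, or a uniformly random index if there is none. Its failure probability is $(1-\kappa)^n/h=\delta$.

Let $R$ output $0$ with probability $1-\kappa$, and otherwise a uniform element of $[h]$. Each $D^{(i)}$ is at total variation distance $\kappa/h=\eta^*$ from $R$. For $\eta>\eta^*$, the adversary can therefore turn the data into a sample from $R^N$, except with probability $o(1)$. On such a sample, the output misses some fixed $S_i$ with probability at least $1/h$. ∎

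## 7. When Robustness Is Free

The first part of Theorem 2.6 follows from the margin bound. To handle misspecification, we split it into a few outliers and a bounded change of density. The next lemma, proved in Appendix B, makes this split.

**Lemma 7.1.** *Suppose $\int(\sqrt{dD}-\sqrt{dD'})^2\le\alpha$. Then some distribution $D''$ within total variation distance $4\alpha$ of $D'$ has a density $u=dD''/dD$ with $u\le5$ and $\mathbb E_D(u-1)^2\le9\alpha$.*

*Proof of Theorem 2.6, part 1.* Take $\delta'=\delta^{1+\zeta/4}$ and $K=hb\le2cL$. For small $c$, Lemma 5.1 gives $N^*(K,\delta')\le(1+\zeta/2)n$. Since $\gamma\le c$, we also have $N\ge(1+6\epsilon)N^*(K,\delta')$.

Let $\mathcal E$ be the set of samples on which $\mathcal F_S$ has margin at most $hb$. Proposition 4.6 gives $D^N(\mathcal E)\le\delta^{1+\zeta/4}$. The wrapper is correct on every input that differs in at most $b$ points from a sample outside $\mathcal E$. This proves the first claim.

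For the second claim, apply Lemma 7.1 with $\alpha=c'L/n$. Couple samples from $D'$ and $D''$ so that the number $Z$ of disagreements is binomial with mean at most $8c'L$. For small $c'$, the Chernoff bound gives
$$\mathbb P(Z>cL/h)\le(8ehc'/c)^{cL/h}\le\delta^2.$$
Otherwise, the corrupted sample differs from the $D''$-sample in at most $b$ points.

Choose $a\ge2$ with $(1+\zeta/4)(1-1/a)\ge1+\zeta/8$. On $[0,5]$, Taylor's theorem gives $u^a\le1+a(u-1)+C_a(u-1)^2$. Hence $\mathbb E_Du^a\le e^{9C_a\alpha}$. By Hölder's inequality, for small $c'$,
$$(D'')^N(\mathcal E)\le D^N(\mathcal E)^{1-1/a}\,e^{9C_a\alpha N/a}\le\delta^{1+\zeta/16}.$$
The total failure probability is at most $\delta^{1+\zeta/16}+\delta^2$. This is at most $\delta$ because $L\ge2/c$. ∎

This also shows that the wrapper makes *any* sub-Gaussian mean estimator perform well with low moments. The argument is the truncation behind Proposition 2.6 of Lee et al. (2025).

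Suppose $D'$ has absolute central moment $1$ of order $z\in(1,2)$, and put $t=c'L/(2n)$. Move all mass farther than $t^{-1/z}$ from the mean onto the mean. The resulting distribution $D$ meets the Hellinger condition. Its mean has moved by at most $t^{1-1/z}$, and its variance is at most $t^{1-2/z}$. For fixed $\zeta$, the wrapper therefore has error $O((L/n)^{1-1/z})$ on $D'$.

*Proof of Theorem 2.6, part 2.* Since $m<h$, there are sets $S_1,\dots,S_H$, every $m$ of which meet, whose enlargements have no common point. In particular, $H>m$. Pair $S_i$ with the uniform distribution on $[H]\setminus\{i\}$.

If at most $m$ symbols are absent from the sample, let $A$ output a common point of the corresponding sets. The true index is always absent, so $A$ fails only if $m$ other symbols are absent too. For $n\ge2H\log H$, this has probability at most
$$H^me^{-mn/H}\le\delta:=e^{-mn/(2H)}.$$

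Among $N\le2n$ uniform samples from $[H]$, the symbol $i$ occurs at most $2n/H=4L/m$ times in expectation. With $5L/m$ corruptions, the adversary can therefore make the data uniform on $[H]$, except with probability $o(1)$. On such data, the output misses some fixed $S_i^+$ with probability at least $1/H$. ∎

Theorem 2.7 is purely geometric and is proved in Appendix C.

## A. Remaining Proofs of Section 4

Identify $W$ with $[M]$. Let $U$ be the uniform distribution on its $n$-subsets, and put $\beta=n/M$. For a vector $w$, write $w(T)=\sum_{i\in T}w_i$.

### A.1. Proof of Lemma 4.2

For a probability vector $w$ on $[M]$, let
$$\mathcal H_w=\{T:w(T)\le(1+\epsilon)\beta\}.$$

Suppose that a family $\mathcal F$ has $U(\mathcal F\cap\mathcal H_w)\ge e^{-s}$ for every $w$. Conditioning $U$ on this intersection gives a distribution $Q\le e^sU$ on $\mathcal F$ with $\sum_iw_iQ(i\in T)\le(1+\epsilon)\beta$. By the minimax theorem, one such $Q$ works for all $w$, so $\mathcal F$ is balanced. Under the hypothesis of the lemma, there are therefore probability vectors $w^1,\dots,w^h$ with
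$$U(\mathcal F_a\cap\mathcal H_{w^a})<e^{-s}\qquad(a=1,\dots,h).$$

It now suffices to show that $U(\bigcap_a\mathcal H_{w^a})\ge he^{-s}$. If $(1+\epsilon)\beta\ge1$, this probability is $1$.

Otherwise, form a random set $T'$ by including each index independently with probability $(1+\epsilon/2)\beta$. By Markov's inequality, each event $\{w^a(T')\le(1+\epsilon)\beta\}$ has probability at least
$$1-\frac{1+\epsilon/2}{1+\epsilon}\ge\frac\epsilon4.$$
These events are decreasing, and decreasing events are positively correlated under a product measure (Harris, 1960). So they all hold with probability at least $(\epsilon/4)^h=2^he^{-s}$.

By the Chernoff bound and (1), $\mathbb P(|T'|<n)\le e^{-\epsilon^2n/12}\le e^{-s}$. Let $T$ be a uniform $n$-subset of $T'$ when $|T'|\ge n$, and a uniform $n$-subset of $[M]$ otherwise. By symmetry, $T\sim U$. Since the weights are nonnegative,
$$U\Bigl(\bigcap_a\mathcal H_{w^a}\Bigr)\ge(2^h-1)e^{-s}\ge he^{-s}.\qquad∎$$

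### A.2. Proof of Lemma 4.3

Let $B$ be the set of inputs on which $A$ misses $S$, so that $D^n(B)\le\delta$. Let $\mathcal E$ be the event that $\mathcal F_S$ is balanced in $[M]$. It is measurable, being a finite Boolean combination of the events $\{x_T\in B\}$. We may assume that $D^M(\mathcal E)=e^{-\Gamma}>0$. Let $\nu$ be $D^M$ conditioned on $\mathcal E$.

**Dividing $\Gamma$ among the points.** Define $g_i(x_1,\dots,x_i)$ by integrating $1_{\mathcal E}$ over the remaining coordinates. Put $f_i=g_i/g_{i-1}$, with $f_i=1$ where $g_{i-1}=0$. For each fixed prefix, $f_i$ integrates to $1$ in $x_i$.

Almost surely under $\nu$, all $g_i$ are positive and $\prod_if_i=e^\Gamma=d\nu/dD^M$. The variables $z_i=\log f_i$ therefore satisfy $\sum_iz_i=\Gamma$.

For every fixed $T\subseteq[M]$ and every measurable $\varphi\ge0$,
$$\mathbb E_\nu\bigl[\varphi(x_T)e^{-z(T)}\bigr]\le\int\varphi(x_T)\prod_{i\notin T}f_i\,dD^M=\int\varphi\,dD^{|T|}.\tag{4}$$
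For the equality, note that $\prod_{i\notin T}f_i$ is the density of a sequential experiment. In that experiment, each coordinate in $T$ is drawn from $D$ independently of the past, so $x_T$ is i.i.d. from $D$.

In particular, $\mathbb E_\nu e^{-z_i}\le1$. Together with $\sum_iz_i=\Gamma$, this shows that each $z_i$ is integrable and that
$$\mathbb E_\nu\sum_i(e^{-z_i}-1+z_i)\le\Gamma.\tag{5}$$

**Failing subsamples receive a large share.** For $x\in\mathcal E$, choose $Q_x$ as in Definition 4.1. Let it depend only on the family $\mathcal F_S$, so that the choice is measurable. Write $Q_x(i\in T)=\beta(1+v_i)$. Then $-1\le v_i\le\epsilon$ and $\sum_iv_i=0$.

The distribution $Q_x$ is at most $e^sU$ and is supported on failing subsamples. So (4) gives
$$\mathbb E_\nu\mathbb E_{T\sim Q_x}e^{-z(T)}\le e^s\,\mathbb E_{T\sim U}\,\mathbb E_\nu\bigl[1_B(x_T)e^{-z(T)}\bigr]\le e^s\delta.$$
By Jensen's inequality,
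$$L-s\le\mathbb E_\nu\mathbb E_{T\sim Q_x}z(T)=\beta\Gamma+\beta\,\mathbb E_\nu\sum_iv_iz_i.\tag{6}$$

**Bounding the last term.** Put $\Delta=\beta\sum_iv_i^2$, which equals $\mathbb E_{Q_x}v(T)$. Apply Jensen's inequality, then Maclaurin's inequality for elementary symmetric means, then the bound $e^a\le1+a+a^2$ for $a\le1$. This gives
$$e^{\Delta/2}\le e^s\,\mathbb E_Ue^{v(T)/2}\le e^s\Bigl(\frac1M\sum_ie^{v_i/2}\Bigr)^n\le e^{s+\Delta/4}.$$
Thus $\Delta\le4s$.

For $a\le1$,
$$\sup_{z\in\mathbb R}\bigl\{az-(e^{-z}-1+z)\bigr\}=(1-a)\log(1-a)+a\le a^2.$$
Taking $a=v_i/\epsilon$ gives $v_iz_i\le\epsilon(e^{-z_i}-1+z_i)+v_i^2/\epsilon$. Substituting this into (6) and using (5), we obtain
$$L-s\le(1+\epsilon)\beta\Gamma+4s/\epsilon.$$

By (1), $s+4s/\epsilon\le\epsilon L$. Hence
$$\Gamma\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac L\beta\ge(1-2\epsilon)rM.\qquad∎$$

## B. Remaining Proof of Section 7

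*Proof of Lemma 7.1.* Let $f$ and $g$ be densities of $D$ and $D'$ with respect to a common measure, and let $G=\{g\le4f\}$. Outside $G$ we have $(\sqrt g-\sqrt f)^2\ge g/4\ge f$. In particular, $\tau:=D'(G^c)\le4\alpha$.

To sample from $D''$, draw a point from $D'$, and replace it by a fresh draw from $D$ if it lies outside $G$. Then $D''$ is within total variation distance $\tau$ of $D'$, and $u=(g/f)1_G+\tau\le5$.

On $G$ we have $(\sqrt g+\sqrt f)^2\le9f$. Therefore
$$\mathbb E_D(u-1)^2=\mathrm{Var}_D\bigl((g/f)1_G\bigr)\le\int_G\frac{(g-f)^2}f+\int_{G^c}f\le9\alpha.\qquad∎$$

## C. Proof of Theorem 2.7

**Part 1.** In a finite family of pairwise intersecting balls, the center of a smallest ball lies in every doubled ball. Balls in $\ell_\infty^d$ are boxes, and pairwise intersecting boxes share a point.

**Part 2.** Let $B(c_i,\rho_i)$ be finitely many balls, every $m\ge2$ of which meet. If some radius is zero, that center lies in all the balls. Otherwise, translate so that the origin minimizes $\max_i\|y-c_i\|/\rho_i$. Call the minimum $\lambda^*$. By part 1, $\lambda^*\le2$, and we may assume $\lambda^*>1$. We show that $\lambda^*\le1+o(1)$ as $m\to\infty$, uniformly in $d$.

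By subgradient optimality, there are probability weights $w_i$ and functionals $\phi_i$ of dual norm $1$ such that
$$\sum_iw_i\phi_i=0,\qquad\phi_i(c_i)=\|c_i\|=\lambda^*\rho_i\quad\text{whenever }w_i>0.$$
Draw $m$ indices independently from $w$. Let bars denote averages over this draw, and let $y$ be a common point of the drawn balls.

*Case $1<q<\infty$.* The dual space $\ell_{q'}^d$ has type $\min(q',2)>1$, with a constant independent of $d$. By symmetrization,
$$\mathbb E\|\bar\phi\|_{q'}\le\tau_m:=C_q\,m^{1/\min(q',2)-1}.$$
Fix a draw with $\|\bar\phi\|_{q'}\le\tau_m$. Since $\|y\|\le(1+\lambda^*)\bar\rho\le3\bar\rho$,
$$\lambda^*\bar\rho=\overline{\phi(c-y)}+\bar\phi(y)\le(1+3\tau_m)\bar\rho.$$
So $\lambda^*\le1+3\tau_m$.

*Case $q=1$.* For every point $x$,
$$\sum_iw_i\|c_i-x\|\ge\sum_iw_i\phi_i(c_i-x)=\lambda^*\,\mathbb E\bar\rho.$$
On the other hand, the point $y$ shows that $\min_x\overline{\|c-x\|}\le\bar\rho$. We claim that
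$$\mathbb E\min_x\overline{\|c-x\|}\ \ge\ (1-m^{-1/2})\min_x\sum_iw_i\|c_i-x\|.\tag{7}$$
These three inequalities give $\lambda^*\le(1-m^{-1/2})^{-1}$.

Both sides of (7) split over coordinates. A real random variable $Z$ with distribution function $F$ satisfies $\min_x\mathbb E|Z-x|=\int\min(F,1-F)$. Let $\hat F$ be the empirical distribution function of $m$ copies of $Z$. At a point where $F\le\frac12$,
$$\mathbb E\bigl|\hat F-\tfrac12\bigr|\le\sqrt{(\tfrac12-F)^2+F(1-F)/m}\le\tfrac12-F+F/\sqrt m.$$
Hence $\mathbb E\min(\hat F,1-\hat F)\ge(1-m^{-1/2})F$. The case $F\ge\frac12$ is symmetric, and integrating proves (7).

**Part 3.** Let $e_1,\dots,e_d$ be the standard basis and $u_1,\dots,u_d$ the normalized Hadamard basis. Take as centers the $2d$ matrices $e_ie_i^\top$ and $-u_iu_i^\top$. Every symmetric matrix $Y$ satisfies
$$\sum_ie_i^\top(e_ie_i^\top-Y)e_i+\sum_iu_i^\top(Y+u_iu_i^\top)u_i=2d,$$
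because the traces of $Y$ cancel. So some center is at distance at least $1$ from $Y$.

Now take at most $m$ of the centers, and write them as $\sigma_av_av_a^\top$ with $\sigma_a=\pm1$. Let $P$ be the matrix with columns $v_a$. The off-diagonal entries of $P^\top P$ have magnitude at most $1/\sqrt d$, so $\|P\|^2\le1+m/\sqrt d$.

Put $Y=\frac12\sum_a\sigma_av_av_a^\top$. Its difference from any chosen center has the form $\frac12P\Sigma P^\top$, where $\Sigma$ is diagonal with entries $\pm1$. Thus any $m$ of the balls of radius $\frac12(1+m/\sqrt d)$ around the centers meet.

The enlargements of all $2d$ balls have no common point when $\lambda(1+m/\sqrt d)<2$. Therefore $h(E,\lambda)>m$ for every integer $m<(2/\lambda-1)\sqrt d$. ∎
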